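\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,natbib,hyperref}

\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}
\newcommand{\ind}{\stackrel{\mathrm{ind}}{\sim}}
\newcommand{\Pt}{\widetilde P}
\newcommand{\Gt}{\widetilde G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Mm}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\by}{\boldsymbol y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\proofof}[1]{\bigskip\noindent\underline{\textit{Proof of} \textbf{#1}.}\par\nobreak\noindent}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf The semi-hierarchical Dirichlet process can split homogeneous populations, and a Pitman--Yor discount repairs it}
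\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested and semi-hierarchical Dirichlet process mixtures are used to decide which of several populations share a distribution. We prove that they can fail at this task when the populations are numerous. For identical populations drawn from a fixed infinite mixture of normals, the Bayes factor in favor of homogeneity tends to zero at a stretched exponential rate, even if every sample size grows as a power of the number of populations. This happens under the default prior of \citet{BGQ}. With a heavy-tailed base measure, the posterior number of clusters of populations grows polynomially. Along subsequences, false rejection is generic among smooth, rapidly decreasing densities, and needs only polylogarithmically many populations. Neither a polynomial penalty on the number of clusters nor polynomial repulsion removes it. The cause is the Dirichlet process used within each cluster. Replacing it by a Pitman--Yor process with any positive discount, and keeping a polynomial penalty, gives a finite-sample bound on false splits for every kernel and every data distribution. The posterior then recovers the partition of arbitrarily many populations from samples of nearly logarithmic size.
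\end{abstract}

\section{Introduction}

When observations come from $I$ populations, a basic question is whether the populations are homogeneous and, if not, which of them share a distribution. A standard Bayesian nonparametric answer puts a prior on the partitions of $[I]=\{1,\dots,I\}$ and gives each block its own Dirichlet process (DP) mixture. The nested Dirichlet process (NDP) of \citet{RDG} has this form. \citet{Cam} observed that the NDP does not let distinct clusters share a mixture component. The semi-hierarchical Dirichlet process (semi-HDP) of \citet{BGQ} and the hidden hierarchical process of \citet{LPR} remove this restriction by building on the hierarchical DP of \citet{Teh}. The semi-HDP was designed to remain usable for large $I$, and was illustrated with one hundred populations.

Much less is known about whether such models give the right answer. For $I=2$, \citet{BGQ} treat consistency of the Bayes factor when the two distributions differ, and leave the homogeneous case open. They advise accepting homogeneity unless the posterior is strongly against it, and suggest that repulsion between clusters might lead to a proof of consistency. Consistency under homogeneity is known for finite-dimensional versions of the two-sample problem, such as truncated P\'olya trees \citep{Holmes} and mixtures over a fixed dictionary \citep{LD}. \citet{HRR} prove consistency for a different null hypothesis, a finite mixture tested against a DP mixture. We know of no corresponding result for the partition in a nested nonparametric mixture with a growing number of populations.

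Our first contribution shows that, in this regime, the posterior can be overwhelmingly against homogeneity when homogeneity is true. We exhibit fixed normal mixtures for which its posterior probability is at most $\exp(-n^c)$, where $n$ is the total sample size. The result covers the semi-HDP with its default specification, as well as the NDP. If the base measure has polynomial tails, the failure occurs once the populations outnumber, by a small power of $n$, the mixture components present in the data. The posterior then reports polynomially many clusters of populations. We also show that false rejection is generic in the sense of Baire category, in the spirit of \citet{Freedman}, and that polynomial repulsion does not prevent it.

This failure differs from the known inconsistencies for the number of clusters. That of \citet{MH14} is produced by the prior on the partition being estimated, and can be avoided by changing that prior \citep{MH18,ALRZ}. That of \citet{CCB} requires the true distribution not to be a finite mixture of the model's components. Here the components are the laws of whole samples, the truth is a single one of them, and the result holds for every exchangeable partition prior that penalizes clusters at most polynomially. The failure is produced by the prior on the \emph{nuisance} partition, that of the observations within a cluster.

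Our second contribution is a remedy at that level. If the DP within clusters is replaced by a Pitman--Yor process \citep{PY} with positive discount, a polynomial penalty controls the posterior probability of a false split. The bound holds in finite samples and makes no assumption on the distributions of the data.

Our third contribution is that the modified model recovers the entire partition. The number of populations and the sizes of the true clusters are arbitrary. It suffices to have $C\log n\log\log n$ observations per population, or $C\log n$ for sub-Gaussian data, and logarithmic growth is necessary for any method.

Section~\ref{sec:model} describes the model and the combinatorial factor behind both kinds of result. Section~\ref{sec:neg} treats the Dirichlet case and Section~\ref{sec:pos} the case of a positive discount. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

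\section{Clustering Populations with Nested Mixtures}\label{sec:model}

\subsection{The model}

Population $i$ provides observations $y_{i1},\dots,y_{iN_i}$, and $n=\sum_iN_i$. When the population is irrelevant we write the data as $\by=(y_u)_{u\in[n]}$. Let $\varphi_\theta$ be the normal density with mean and standard deviation $\theta=(\mu,\sigma)\in\Theta=\R\times(0,\infty)$, and let $p_F=\int\varphi_\theta\,F(d\theta)$. With $\rho$ a partition of $[I]$, the model is
\begin{equation}\label{eq:model}
\begin{aligned}
y_{ij}\mid\rho,(F_A)_{A\in\rho}&\ind p_{F_A},\qquad i\in A\in\rho,\\
F_A\mid\rho,\Pt&\iid \mathrm{PY}(d,\alpha,\Pt),\\
\Pt&=\kappa G_0+(1-\kappa)\Gt,\qquad \Gt\sim\mathcal D_{\gamma G_{00}},\qquad \rho\sim\pi.
\end{aligned}
\end{equation}
Here $\mathcal D_Q$ is the law of a DP with parameter $Q$, and $\mathrm{PY}(d,\alpha,\Pt)$ is the Pitman--Yor process with discount $d\in[0,1)$ and strength $\alpha>0$. For $d=0$ it is $\mathcal D_{\alpha\Pt}$. The weight $\kappa$ is either a constant in $(0,1]$ or has a $\mathrm{Beta}(a_\kappa,b_\kappa)$ prior, and $\kappa,\Gt,\rho$ are independent. Only $\pi$ may depend on the design.

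Write $(x)_q=x(x+1)\cdots(x+q-1)$ and $|\rho|$ for the number of blocks. Drawing cluster labels in $[I]$ with $\mathrm{Dirichlet}(\eta,\dots,\eta)$ probabilities gives
\begin{equation}\label{eq:pieta}
\pi_\eta(\rho)=\frac{I!}{(I-|\rho|)!\,(I\eta)_I}\prod_{A\in\rho}(\eta)_{|A|}.
\end{equation}
The semi-HDP model has $d=0$ and $\pi=\pi_\eta$, with default $\eta=1/I$. The NDP has $d=0$, $\kappa=1$, and an Ewens distribution for $\pi$.

We denote the posterior by $\Pi(\cdot\mid\by)$, the marginal likelihood given $\rho$ by $m_\rho$, and the one-block partition by $\one$. The Bayes factor in favor of homogeneity is
\[
BF=m_\one\Big/\sum_{\rho\ne\one}\pi(\rho\mid\rho\neq\one)\,m_\rho .
\]
We use two conditions, in which $B$ is a positive constant.
\begin{description}
\item[(G)] $G_0$ has a continuous positive density $g_0$ and, for some $\tau\ge0$,
\[
g_0(\mu,\sigma)\ge B^{-1}(|\mu|+\sigma)^{-B}e^{-B|\mu|^\tau}\quad(\sigma\ge1),\qquad
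(G_0+G_{00})\{\sigma<t\}\le Be^{-1/(Bt)}\quad(t>0).
\]
\item[(P)] $\pi$ is invariant under relabeling of the populations, and each possible list of $r$ block sizes has prior probability at least $n^{-Br}$.
\end{description}
The default base measure of \citet{BGQ} has $\sigma^2$ inverse gamma$(1,1)$ and $\mu\mid\sigma\sim\mathcal N(0,10\sigma^2)$. It satisfies (G) with $\tau=2$. An independent Student prior on $\mu$ gives $\tau=0$.

For $\eta\le1/I$, the prior $\pi_\eta$ gives the sizes $q_1,\dots,q_r$ probability at least $\prod_\ell(\eta/q_\ell)$. So (P) holds whenever $n^{-\lambda}\le\eta\le1/I$ for a fixed $\lambda$. It also holds for the Ewens distribution, and for a Poisson or geometric prior on the number of clusters with uniform weights.

Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. The constants $c,C>0$ may change from line to line and never depend on the design.

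\subsection{A restaurant representation}

Each block of $\rho$ is a restaurant whose customers are its observations. Customers sit at tables, and each table receives a dish $\theta$ drawn from $\Pt$. Given $\Pt$, a restaurant with customers $D\subset[n]$ has marginal likelihood \citep[Chapter~3]{Pitman}
\begin{equation}\label{eq:rest}
m_{\Pt}(D)=\frac1{(\alpha)_{|D|}}\sum_{\cT}v_{|\cT|}\prod_{T\in\cT}(1-d)_{|T|-1}\int\prod_{u\in T}\varphi_\theta(y_u)\,\Pt(d\theta),
\qquad v_t=\prod_{i=0}^{t-1}(\alpha+id),
\end{equation}
where $\cT$ runs over the partitions of $D$ into tables. Then $m_\rho$ is the prior expectation of $\prod_{A\in\rho}m_{\Pt}(D_A)$, where $D_A$ collects the observations of the populations in $A$.

Suppose that $t$ tables are distributed among $r$ restaurants in all possible ways. Placing them one at a time shows that their total weight, relative to a single restaurant, is
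\begin{equation}\label{eq:Lambda}
\Lambda_r(t)=\frac1{v_t}\sum_{\chi:[t]\to[r]}\prod_{\ell=1}^rv_{|\chi^{-1}(\ell)|}
=\prod_{i=0}^{t-1}\frac{r\alpha+id}{\alpha+id}
\ \begin{cases}=r^t,&d=0,\\ \le(Ct^{\alpha/d})^{r-1},&d>0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:avg}
Split a set $D$ of $q$ customers uniformly at random into $D_1,\dots,D_r$ of prescribed positive sizes. For any kernel and any values of the observations,
\[
\E\prod_{\ell=1}^r m_{\Pt}(D_\ell)\le(Cq)^{r-1}\,m_{\Pt}(D)\,\big\langle\Lambda_r(|\cT|)\big\rangle ,
\]
where $\langle\cdot\rangle$ averages over $\cT$ with weights proportional to the terms of \eqref{eq:rest}, and $C$ depends only on $\alpha$.

\noindent Proof: Appendix~\ref{app:prelim}.
\end{lemma}

With $d>0$, splitting a homogeneous sample therefore gains at most a polynomial factor per new cluster. With $d=0$ it may gain a factor exponential in the number of tables. The lemma does not say that this gain occurs, because a table can be placed in a restaurant only if the populations of all its customers are placed there too.

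The idea behind Section~\ref{sec:neg} is that this constraint is weak when $I$ is large. A table serving a rare component touches few populations, and different rare tables seldom touch the same population. Each rare table can then be sent to any restaurant, together with the populations it touches.

\section{Theoretical Properties of the semi-HDP with Many Populations}\label{sec:neg}

Throughout this section $d=0$, conditions (G) and (P) hold, and $N_i=N$ for all $i$. All $n=IN$ observations are independent with one common density, so the true partition is $\one$.

\subsection{False rejection of homogeneity}

For $a>2$, consider well separated normal components with power-law weights, and set
\[
p_a=\frac1{\zeta(a)}\sum_{j\ge1}j^{-a}\varphi_{(10j,1)},\qquad
\beta^*=\frac1{a+\tau}\Big(\frac{a-1}{1+\tau}-2\tau\Big).
\]

\begin{theorem}[False rejection]\label{thm:neg}
Let the data have density $p_a$, and let $N\le n^\beta$ for a fixed $0\le\beta<\beta^*$. There is $c>0$ such that the following hold.
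\begin{description}
\item[(a)] With high probability, both $BF$ and $\Pi(\rho=\one\mid\by)$ are at most $\exp(-c\,n^{1/(a+\tau)})$.
\item[(b)] If $\tau=0$, then $\Pi(|\rho|>n^c\mid\by)\to1$ in probability.
\end{description}
\noindent Proof: Appendix~\ref{app:neg}.
\end{theorem}

For the default prior, $\beta^*=(a-13)/\{3(a+2)\}$. Every design with $I\ge N^{2+\epsilon}$ is thus covered for $a$ large enough.

For $\tau=0$, $\beta^*=1-1/a$, so the condition is $I\ge n^{1/a+\epsilon}$. This has a simple reading, since a sample of size $n$ from $p_a$ contains of order $n^{1/a}$ distinct components. Every design with $I\ge N^\epsilon$ is covered for $a$ large enough.

In both cases each population may have a sample size tending to infinity, and the normal kernel is correctly specified. The evidence against homogeneity is so strong that raising the rejection threshold to any power of $n$ does not help.

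\subsection{The failure is generic}

Polynomial tails are not essential, and far fewer populations suffice if we pass to subsequences. Let $\mathcal S$ be the set of probability densities in the Schwartz space, with the topology of the seminorms $\sup_y|y^ip^{(j)}(y)|$. It is completely metrizable.

\begin{theorem}[Generic false rejection]\label{thm:gen}
Fix a sequence of designs with $n\to\infty$ and $I\ge(\log n)^{15+9\tau}$. The set of $p\in\mathcal S$ for which
\[
\liminf_{n\to\infty}\E_p\,\Pi(\rho=\one\mid\by)=0
\]
is a dense $G_\delta$ subset of $\mathcal S$.

\noindent Proof: Appendix~\ref{app:neg}.
\end{theorem}

\subsection{Repulsion between clusters}

Let $\Delta$ be a distance between distributions that is at least the Kolmogorov distance, for instance total variation. A repulsive version of \eqref{eq:model} multiplies the joint prior of $(\rho,(F_A))$ by $\prod\varrho(\Delta(p_{F_A},p_{F_{A'}}))$ and renormalizes it. The product is over pairs of distinct blocks.

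\begin{prop}\label{prop:rep}
Suppose $c\min(1,t)^B\le\varrho(t)\le1$. Under the repulsive prior, $\Pi(\rho=\one\mid\by)\to0$ in probability in the setting of Theorem~\ref{thm:neg}, and Theorem~\ref{thm:gen} remains true.

\noindent Proof: Appendix~\ref{app:neg}.
\end{prop}

\section{Theoretical Properties under a Positive Discount}\label{sec:pos}

Now let $d\in(0,1)$ and $\pi=\pi_\eta$. The observations are independent, those of population $i$ have law $P_i$, and the sizes $N_i$ are arbitrary. The true partition $\rho_0$ groups the populations with equal $P_i$.

\subsection{A distribution-free bound on false splits}

In the next result $\varphi_\theta$ may be any kernel on any space, and the base measures are arbitrary, provided that the marginal likelihoods are positive and finite.

\begin{theorem}\label{thm:split}
There is $C=C(\alpha,d)$ such that, for all $P_1,\dots,P_I$, all sample sizes and all $\eta\le1/I$,
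\[
\E\,\Pi(\rho\text{ is a strict refinement of }\rho_0\mid\by)\le C\,\eta\,I^2\,n^{1+\alpha/d}\log(eI).
\]
In particular, under homogeneity this bounds $\E\,\Pi(\rho\ne\one\mid\by)$.

\noindent Proof: Appendix~\ref{app:pos}.
\end{theorem}

The $P_i$ need not have densities or belong to the support of the prior. The proof uses no upper bound on the prior mass near the truth, which is the ingredient that \citet{BGQ} identified as missing.

\subsection{Recovery of the partition}

A small $\eta$ could simply force different populations together. The next theorem shows that a polynomially small one does not.

\begin{theorem}[Exact recovery]\label{thm:rec}
Use the normal kernel, assume (G), and let $\eta=n^{-\lambda}$ for a fixed $\lambda\ge4+\alpha/d$. Let $\mathcal F$ be a finite set of bounded densities, each with a finite absolute moment of some positive order. There is a constant $C$ such that
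\[
\E\,\Pi(\rho=\rho_0\mid\by)\to1\qquad\text{as }n\to\infty,
\]
uniformly over $I$, over all choices of $P_1,\dots,P_I$ with densities in $\mathcal F$, and over all sample sizes with $\min_iN_i\ge C\log n\log\log n$. If the densities in $\mathcal F$ have sub-Gaussian tails, $\min_iN_i\ge C\log n$ suffices.

\noindent Proof: Appendix~\ref{app:pos}.
\end{theorem}

The prior $\pi_\eta$ used here satisfies (P), and $\mathcal F$ may contain $p_a$. Theorems~\ref{thm:neg} and~\ref{thm:rec} therefore apply to the same data, base measure and partition prior. The posterior probability of the true partition tends to zero for $d=0$ and to one for $d>0$. Concentration parameters that decrease with $n$ were used for a single population by \citet{OL}. In the nested problem a polynomial decrease is not enough without the discount.

Logarithmic sample sizes are necessary. Let each population choose by a fair coin between two distinct densities with $v=\int\min(p,q)>0$. The two laws of a sample of size $N$ share a component of mass $v^N$. If $Iv^N\to\infty$, a diverging number of populations are sampled from that component, and their coins are independent of the data. No method then recovers $\rho_0$ with probability bounded away from zero.

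\section{Discussion}\label{sec:disc}

In a nested mixture, the prior within clusters affects inference on the clusters themselves. A DP with fixed mass expects few components. When the data contain many rare ones, the model can raise its marginal likelihood by opening more restaurants, and these are then read as evidence of heterogeneity. By \eqref{eq:Lambda}, a positive discount reduces this incentive from exponential to polynomial. This contrasts with the single-population problem of \citet{MH14}, where Dirichlet and Pitman--Yor mixtures are both inconsistent for the number of components.

The results have several limitations. Section~\ref{sec:neg} needs $I\to\infty$, so it does not settle the case $d=0$, $I=2$ raised by \citet{BGQ}. It shows that consistency cannot hold uniformly in $I$. We have not shown that $\beta^*$ is sharp. For the default prior the exponent in Theorem~\ref{thm:neg}(a) is small, so the sample size at which the effect appears may be very large. The spurious clusters we construct are small, and we do not claim that a positive fraction of the populations is misclustered. Finally, $\alpha$ is fixed and $\kappa>0$ throughout. The effect of a hyperprior on $\alpha$ remains open, as does the validity of Theorem~\ref{thm:rec} for larger $\eta$.

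\appendix
\section{Proofs}

We write $P_\theta$, $P_F$ and $P$ for the distributions with densities $\varphi_\theta$, $p_F$ and $p$. The change-of-measure and sieve arguments below are standard tools \citep{Schwartz,GvdV}. Exchangeability of the data was used to bound expected ratios of marginal likelihoods by \citet{ALRZ}.

\subsection{Preliminary results}\label{app:prelim}

\proofof{Lemma~\ref{lem:avg}}
The case $r=1$ is trivial. Let the sizes be $q_1,\dots,q_r$ and put $b_q=(\alpha)_q/q!$. Each split has probability $\prod_\ell q_\ell!/q!$. A split with a seating of each part is the same as a seating $\cT$ of $D$ with a map $\chi:\cT\to[r]$ that sends $q_\ell$ customers to $\ell$. Dropping the constraint on $\chi$ gives
\[
\E\prod_\ell m_{\Pt}(D_\ell)\le\frac{b_q}{\prod_\ell b_{q_\ell}}\,m_{\Pt}(D)\,\langle\Lambda_r(|\cT|)\rangle .
\]
Since $b_q\asymp q^{\alpha-1}$, the fraction is at most $C^r(\prod_\ell q_\ell/q)^{1-\alpha}$. Now use $1/r\le\prod_\ell q_\ell/q\le q^{r-1}$. \qed

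\bigskip
To $\theta=(\mu,\sigma)$ we attach the box
\[
\cB_\theta=\{(\mu',\sigma'):|\mu'-\mu|\le\sigma/n,\ 1+1/n\le\sigma'/\sigma\le1+2/n\}.
\]
The \emph{cost} of a mixture $h=\sum_{j=1}^Jw_j\varphi_{\theta_j}$, with $J\le n$ and $\sum_jw_j\le1$, is
\[
H(h)=\sum_{j=1}^J\log\{n/G_0(\cB_{\theta_j})\}\ \ge\ J\log n .
\]
Under (G), a fixed atom contributes $O(\log n)$. An atom with $\sigma\ge1$ and $|\mu|+\sigma\le n^{O(1)}$ contributes $O(\log n+|\mu|^\tau)$.

\begin{lemma}\label{lem:low}
Let $d\in[0,1)$ and $\kappa\ge n^{-2}$. For every $D\subset[n]$,
\[
(\alpha)_{|D|}\,m_{\Pt}(D)\ge|D|!\;e^{-CH(h)}\prod_{u\in D}h(y_u),
\]
even if the integrals in \eqref{eq:rest} are restricted to $\bigcup_j\cB_{\theta_j}$. Consequently $m_{\Pt}(D)\ge e^{-CH(h)}\prod_{u\in D}h(y_u)$.
\end{lemma}

\noindent\textit{Proof.}
For $\theta=(0,1)$ and $\sigma'>1$, the minimum over $y$ of $\log(\varphi_{\theta'}/\varphi_\theta)$ is $-\log\sigma'-\mu'^2/\{2(\sigma'^2-1)\}$. By rescaling, $\varphi_{\theta'}\ge e^{-3/n}\varphi_\theta$ for every $\theta$ and $\theta'\in\cB_\theta$.

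Expand $\prod_uh(y_u)$ as a sum over maps $z:D\to[J]$. If $z$ has fiber sizes $q_j$, then $|D|!\prod_jw_j^{q_j}\le\prod_jq_j!$, because multinomial probabilities are at most one. The nonempty fibers form a seating. We have $v_t\ge\alpha^t$, $(1-d)_{q-1}\ge(1-d)q!/n^2$ and $\Pt\ge n^{-2}G_0$. So the term of this seating in the sum in \eqref{eq:rest} is at least
\[
e^{-3}\prod_{j:q_j>0}\big\{\alpha(1-d)n^{-4}G_0(\cB_{\theta_j})\,q_j!\big\}\prod_{u\in D}\varphi_{\theta_{z(u)}}(y_u).
\]
Each seating arises from at most $J^J\le e^{H(h)}$ maps, which proves the first claim. The second follows from $b_{|D|}\le Cn^\alpha$. \qed

\begin{lemma}\label{lem:kappa}
Given any set of at most $n$ observations, and under any prior on $\rho$, the posterior probability of $\{\kappa<n^{-2}\}$ tends to zero uniformly in the data.
\end{lemma}

\noindent\textit{Proof.}
This is trivial for constant $\kappa$. Otherwise, condition on $\rho$, on the seating, and on which dishes came from $G_0$ and which from $\Gt$. Then $\kappa$ is independent of the data and is $\mathrm{Beta}(a_\kappa+t_1,b_\kappa+t_0)$ with $t_0\le n$. This law stochastically dominates $\mathrm{Beta}(a_\kappa,b_\kappa+n)$, whose mass below $n^{-2}$ is $O(n^{-a_\kappa})$. \qed

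\subsection{The splitting argument}

For an integer $k$, define the following subsets of $\R$:
\[
U_j=[10j-1,10j+1],\qquad V_j=(U_j-5)\cup(U_j+5),\qquad W=[10k-10,20k+10].
\]

\begin{prop}\label{prop:split}
Work in the setting of Section~\ref{sec:neg}, with a data density $p$ that may depend on $n$. Let the integers $k$, $M$, $L\ge2$, the numbers $s,\varepsilon>0$ and a finite normal mixture density $h$ also depend on $n$, with $k=o(s)$ and $s\le n$. Assume:
\begin{description}
\item[(i)] $nP(|y|>n^2)\to0$;
\item[(ii)] $P(U_j)\ge s/(nk)$ and $P(V_j)\le P(U_j)/20$ for $k\le j<2k$, and $P(W)\le C_1s/n$ for a constant $C_1\ge1$;
\item[(iii)] $m_\one\ge e^{-s/40}\prod_up(y_u)$ with high probability;
\item[(iv)] $\int p^2/h\le1+\varepsilon$, and the boxes of $h$ lie in $\{\mu\le5k\}$;
\item[(v)] $s^2/M+LH(h)+LMN(\varepsilon+n^{-1}s\log n)+\log^2n=o(k)$.
\end{description}
Then, with high probability, $\sum_{|\rho|=L+1}\pi(\rho)m_\rho\ge L^{k/3}m_\one$.
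\end{prop}

\noindent\textit{Proof.}
By (v) and $k=o(s)$, we have $s=o(M)$ and $LM=o(I)$. We will move the tables that serve the region $W$ into $L$ new restaurants, each with $M$ populations.

\step{Step 1: the state of the one-cluster model.}
Let $\Theta^{(j)}=\{|\mu-10j|<4,\ \sigma<5\}$, $\Theta_1=\bigcup_{k\le j<2k}\Theta^{(j)}$ and $\Theta_0=\Theta\setminus\Theta_1$. Call a table, and its customers, \emph{rare} if its dish is in $\Theta_1$. For $i=0,1$, let $\Psi_i(D)$ be the sum in \eqref{eq:rest}, without the factor $1/(\alpha)_{|D|}$ and with the integrals restricted to $\Theta_i$. Since $v_t=\alpha^t$,
\begin{equation}\label{eq:decomp}
m_{\Pt}(D)=\frac1{(\alpha)_{|D|}}\sum_{S\subset D}\Psi_1(S)\Psi_0(D\setminus S),\qquad
\Psi_0(D)=(\alpha_0)_{|D|}\,\E\Big[\prod_{u\in D}p_{F^0}(y_u)\Bigm|\Pt\Big].
\end{equation}
Here $\alpha_0=\alpha\Pt(\Theta_0)$, and $F^0$ is a DP whose parameter is the restriction of $\alpha\Pt$ to $\Theta_0$.

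Taking $D=[n]$, we can describe the model with $\rho=\one$ by a \emph{state}. It consists of $\kappa$, $\Pt$, $F^0$, the set $S$ of rare customers, and the rare tables with their dishes. Given the state, the observations are independent. Those in $S$ follow the kernel of their table, and the others follow $p_{F^0}$.

Let $\Mm$ be the joint law of state and data in this model. Let $\Pp$ be the law under which the data are drawn from $p$ and the state from its posterior. On the event in (iii), $d\Pp\le e^{s/40}d\Mm$. Hence, for any events $\mathcal E_n$,
\begin{equation}\label{eq:transfer}
\Mm(\mathcal E_n)\le e^{-s/20}\quad\Longrightarrow\quad\Pp(\mathcal E_n)\to0 .
\end{equation}

\step{Step 2: with high $\Pp$-probability there are at least $k/2$ rare tables and $|S|\le8C_1s$.}
If $\theta\notin\Theta^{(j)}$ and $y\in U_j$, then $\varphi_\theta(y)\le\varphi_\theta(y-5)+\varphi_\theta(y+5)$. Indeed, if $\sigma\ge5$ the right side is at least $2e^{-1/2}\varphi_\theta(y)$. Otherwise $|y-\mu|\ge3$, and one of $y\pm5$ is closer to $\mu$ than $y$ is. Thus $P_\theta(U_j)\le P_\theta(V_j)$.

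For $\cJ\subset\{k,\dots,2k-1\}$ with $|\cJ|\ge k/2$, let $U_\cJ$ and $V_\cJ$ be the corresponding unions, which are disjoint. Put
\[
\Xi_\cJ=(5/4)^{\#\{u:\,y_u\in U_\cJ\}}\,(1/2)^{\#\{u:\,y_u\in V_\cJ\}} .
\]
By (ii), $\E_p\Xi_\cJ^{-1}=\{1-P(U_\cJ)/5+P(V_\cJ)\}^n\le e^{-3s/40}$. So $\Xi_\cJ\ge e^{s/20}$ for all such $\cJ$, except with $\Pp$-probability at most $2^ke^{-s/40}\to0$.

Given a state with fewer than $k/2$ rare tables, let $\cJ$ be the set of $j$ with no dish in $\Theta^{(j)}$. Each point belongs to at most two of the $V_j$. So under $\Mm$ every observation is at most twice as likely to fall in $U_\cJ$ as in $V_\cJ$, and $\Xi_\cJ$ has conditional mean at most one. Markov's inequality and \eqref{eq:transfer} give the first claim.

For the second, with high $\Pp$-probability at most $2C_1s$ observations lie in $W$. On the other hand, $P_\theta(W)\ge3/4$ for $\theta\in\Theta_1$. By Hoeffding's inequality, the $\Mm$-probability that $|S|>8C_1s$ while at most $2C_1s$ observations lie in $W$ is at most $e^{-s}$. Apply \eqref{eq:transfer}.

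\step{Step 3: $p_{F^0}$ does not fit much better than $h$.}
By Lemma~\ref{lem:kappa} we may assume $\kappa\ge n^{-2}$. Then $\Pt(\Theta_0)\ge n^{-2}/2$ for large $n$, since $G_0(\Theta_1)\to0$. Write $F^0=\sum_j\omega_j\delta_{(\mu_j,\sigma_j)}$ in stick-breaking order, and let $R=\lceil C_2s\rceil$. By (G), $\alpha_0\le\alpha$ and Markov's inequality,
\begin{align*}
\Mm\Big(\kappa\ge n^{-2},\ \min_{j\le R}\sigma_j<n^{-2}\Big)&\le CRn^2e^{-n^2/B},\\
\Mm\Big(\kappa\ge n^{-2},\ \sum_{j>R}\omega_j/\sigma_j>n^{-4}\Big)&\le Cn^6\Big(\frac\alpha{1+\alpha}\Big)^{R}.
\end{align*}
Both bounds are below $e^{-s}$ for a large constant $C_2$. So with high $\Pp$-probability neither event occurs, and then $p_{F^0}\le n^2$.

On $[-n^2,n^2]$, the kernels with $\sigma\ge n^{-2}$ have a uniform $n^{-4}$-net of size $n^C$, made of kernels and the zero function. Indeed, those with $\sigma>n^4$ or $|\mu|>n^6$ are below $n^{-4}$ there, and the others are $n^C$-Lipschitz in $\theta$. Replace the first $R$ kernels by elements of the net, round their weights down to multiples of $n^{-8}$, and add $3n^{-4}$. This bounds $p_{F^0}$ on $[-n^2,n^2]$ by a member $f$ of a fixed family of $n^{Cs}$ functions, each with $\int_{-n^2}^{n^2}f\le1+1/n$.

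By (i), (iv), Markov's inequality and a union bound, with high probability
\[
\max_f\sum_u\log\frac{f+h}{2p}(y_u)\le Cs\log n,\qquad\sum_u\log\frac ph(y_u)\le n\varepsilon+\log n .
\]
Likewise, with high probability $p(y_u)\ge n^{-4}$ and $p(y_u)/h(y_u)\le n^2$ for all $u$. (Here $\varepsilon\to0$ by (v).) Put
\[
x_u=\log\frac{p_{F^0}}{h}(y_u),\qquad\psi(x)=2\log\frac{1+e^x}2\ \ge-2\log2 .
\]
Using $|S|\le8C_1s$, we conclude that with high $\Pp$-probability
\begin{equation}\label{eq:fit}
\max_ux_u\le8\log n,\qquad\sum_{u\notin S}\psi(x_u)\le C(n\varepsilon+s\log n).
\end{equation}

\step{Step 4: the populations touched by rare tables.}
Take all populations that contain a rare customer, and add others uniformly at random until there are $LM$. Let $D$ be the set of their observations, and let $X=\sum_{u\in D\setminus S}x_u$. Link two rare tables if they have customers in a common population, and call the connected components \emph{bundles}.

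The law $\Pp$ is invariant under permutations of the $n$ positions. We may therefore draw the data and the state first, and then assign the customers to positions by an independent uniform permutation. The conclusions of Steps 2 and 3 do not depend on this permutation. Condition on a first draw for which they hold.

The expected number of pairs of rare customers sharing a population is at most $|S|^2/I=o(k)$. Hence there are at least $0.4k$ bundles with high probability.

Moreover, $D\setminus S$ is a uniform subset of size $LMN-|S|$ of the other customers. For $t=1/(40\log n)$ we have
\[
e^{tx}\le1+t\psi(x)\qquad(x\le8\log n).
\]
For $|x|\le8\log n$ this follows from $e^{tx}\le1+tx+t^2x^2$ and
\[
\psi(x)-x=2\log\cosh(x/2)\ge\min(x^2,|x|)/5\ge tx^2 .
\]
For $x<-8\log n$ it follows from $e^{tx}\le e^{-1/5}$ and $\psi\ge-2\log2$.

By Maclaurin's inequality, the mean product of nonnegative numbers over a uniform $q$-subset is at most the $q$th power of their mean. With \eqref{eq:fit} and (v), this gives
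\[
\E e^{tX}\le\exp\{CtLMN(\varepsilon+n^{-1}s\log n)\}=e^{o(tk)}.
\]
Since $tk\to\infty$, we get $X\le k/100$ with high probability.

Let $\mathcal E$ be the event that $\kappa\ge n^{-2}$, $|S|\le8C_1s$, there are at least $0.4k$ bundles, and $X\le k/100$. We have shown that $\Pp(\mathcal E)\to1$, where $\Pp$ now includes the choice of $D$. Thus $\Pp(\mathcal E\mid\by)\ge1/2$ with high probability. Fix data with this property.

\step{Step 5: comparing marginal likelihoods.}
Divide the populations into $L$ labeled blocks of size $M$ and one remaining block. Let $D_1,\dots,D_L$ and $D_0$ be their sets of observations, and $\rho$ the resulting partition. Expand each restaurant by \eqref{eq:decomp}, keeping only the terms with no rare customer in $D_0$. Comparing with the expansion of $m_\one$ gives
\begin{equation}\label{eq:compare}
\frac{m_\rho}{m_\one}\ge\E_\Pp\big[\mathbb I\{\text{each rare table lies in one of }D_1,\dots,D_L\}\,Z\bigm|\by\big],
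\end{equation}
where
\[
Z=\frac{(\alpha)_n}{(\alpha_0)_{n-|S|}}\,\frac{(\alpha_0)_{|D_0|}}{(\alpha)_{|D_0|}}\,
\prod_{\ell=1}^L\frac{\Psi_0(D_\ell\setminus S)}{(\alpha)_{MN}\prod_{u\in D_\ell\setminus S}p_{F^0}(y_u)} .
\]
On the event in \eqref{eq:compare}, $|D_0|\le n-|S|$. As $(\alpha)_q/(\alpha_0)_q$ is nondecreasing in $q$, the first two fractions have product at least $(\alpha)_n/(\alpha)_{n-|S|}\ge(n-|S|)^{|S|}$.

The boxes of $h$ lie in $\Theta_0$, so Lemma~\ref{lem:low} applies to $\Psi_0$. Also $(MN-q)!/(\alpha)_{MN}\ge cn^{-\alpha}(MN)^{-q}$. Therefore, when $\kappa\ge n^{-2}$,
\begin{equation}\label{eq:Z}
Z\ge\Big(\frac{n-|S|}{MN}\Big)^{|S|}e^{-CLH(h)-X},
\end{equation}
with $X$ computed for $D=D_1\cup\dots\cup D_L$.

Now average \eqref{eq:compare} over a uniformly random division. Fix the state and a map $\chi$ from the bundles to $[L]$. The probability that the populations of every bundle fall in the block prescribed by $\chi$ is at least $\{(M-|S|)/I\}^{|S|}$. These events are disjoint for different $\chi$. Given any one of them, $D$ has the distribution used in Step 4. Since $n=IN$, the average of $m_\rho/m_\one$ is at least
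\[
\E_\Pp\Big[\mathbb I_{\mathcal E}\,L^{0.4k}\Big(1-\frac{|S|}n\Big)^{|S|}\Big(1-\frac{|S|}M\Big)^{|S|}e^{-CLH(h)-k/100}\Bigm|\by\Big]
\ge L^{0.4k}e^{-k/100-o(k)},
\]
by (v). By (P), the partitions with these block sizes are equally likely and have total prior mass at least $n^{-B(L+1)}=e^{-o(k)}$. The result follows because $(0.4-1/3)\log2>1/100$. \qed

\subsection{Results for the Dirichlet case}\label{app:neg}

Both $BF$ and $\Pi(\rho=\one\mid\by)$ are at most $m_\one/\sum_{\rho\ne\one}\pi(\rho)m_\rho$. Under Proposition~\ref{prop:split} they are therefore at most $L^{-k/3}$ with high probability.

We also use the following bound. If $g$ is a mixture of the $\varphi_{(10j,1)}$, $l\le j<4l$, with all weights at most $C/l$, then
\begin{equation}\label{eq:cover}
g\le C'\varphi_{(0,40l)} .
\end{equation}
Indeed, $g=O(1/l)$ everywhere, and $g(y)\le e^{-y^2/8}$ for $|y|>80l$.

\proofof{Theorem~\ref{thm:neg}}
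Let $p=\sum_{j\le n}w_j\varphi_{(10j,1)}$ be $p_a$ truncated at $j=n$ and renormalized. The two laws of the whole sample are within total variation distance $Cn^{2-a}\to0$, so we may work with $p$. Condition (i) is clear.

For $J\le n/2$, cut $\{J,\dots,n\}$ into $O(\log n)$ intervals $[l,l')$ with $2l\le l'\le4l$. Define $h_J$ by keeping the components $j<J$ of $p$, and replacing those of each interval by $\varphi_{(0,40l)}$ with the same total weight. By \eqref{eq:cover}, the convexity of $(x,y)\mapsto x^2/y$, and (G),
\begin{equation}\label{eq:hJ}
\int p^2/h_J\le1+CJ^{1-a},\qquad H(h_J)\le C(J^{1+\tau}\log n+\log^2n).
\end{equation}
Put $k_*=(n/\log n)^{1/(a+\tau)}$, so that $k_*^{1+\tau}\log n=nk_*^{1-a}$. Apply Lemma~\ref{lem:low} to $h_J$ with $J=\lceil k_*\rceil$, and Markov's inequality to $\prod_u(p/h_J)(y_u)$. With high probability,
\[
m_\one\ge\exp(-C_3nk_*^{1-a})\prod_up(y_u).
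\]
Let $k=\lfloor\epsilon k_*\rfloor$ and $s=nkw_{2k}/2$. Then $s\ge c\epsilon^{1-a}nk_*^{1-a}$ with $c$ independent of $\epsilon$. So (iii) holds for a small constant $\epsilon$, which we now fix. Note that $s\asymp k^{1+\tau}\log n$.

For (ii), we have $P(U_j)\ge w_j/2\ge s/(nk)$ and $P(W)\le Ck^{1-a}$. Components $i$ with $|i-j|>\sqrt k$ contribute at most $e^{-k}$ to $P(V_j)$, and the others have $w_i\le2w_j$. Since $\sum_iP_{(10i,1)}(V_j)\le2P_{(0,1)}(|y|\ge4)<10^{-3}$, we obtain $P(V_j)\le w_j/40$ for large $n$.

Finally, for a small constant $\delta>0$, take
\[
L=\lceil n^\delta\rceil,\qquad M=\lceil n^\delta k^{1+2\tau}\rceil,\qquad
J=\lceil(kn^{-2\delta})^{1/(1+\tau)}\rceil,\qquad h=h_J .
\]
Then (iv) holds with $\varepsilon=CJ^{1-a}$, and $n^{-1}s\log n=O(\varepsilon)$. By \eqref{eq:hJ},
\[
\frac{s^2}M+LH(h)\le Ckn^{-\delta}\log^2n,\qquad
\frac{LMN\varepsilon}k\le n^{\beta-\beta^*+2a\delta+o(1)} .
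\]
So (v) holds for small $\delta$. Proposition~\ref{prop:split} gives, with high probability,
\begin{equation}\label{eq:lower}
\sum_{\rho\ne\one}\pi(\rho)m_\rho\ge n^{\delta k/3}m_\one .
\end{equation}
This proves (a), because $k\log n\ge cn^{1/(a+\tau)}$.

For (b), let $\tau=0$, so that $s\asymp k\log n$. Let $K$ be the total number of tables in the one-cluster model, and $\E_\one$ its posterior expectation. The prior mean of $k^K$ is $(k\alpha)_n/(\alpha)_n\le e^{Ck\log n}$. By the change of measure in Step 1, the mean of $\E_\one k^K$ on the event in (iii) is at most $e^{s/40+Ck\log n}$. So $\E_\one k^K\le e^{Ck\log n}$ with high probability. Since $\log k\asymp\log n$, Jensen's inequality then gives
\[
\E_\one r^K\le(\E_\one k^K)^{\log r/\log k}\le r^{C_4k}\qquad(1\le r\le k).
\]
Given the unordered sample, its allocation to populations is uniform, while $m_\one$ and $\E_\one r^K$ are fixed. Integrate Lemma~\ref{lem:avg} over $\Pt$ and apply Markov's inequality conditionally on the unordered sample. For $r=\lfloor n^c\rfloor\le k$, with high probability,
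\[
\sum_{|\rho|\le r}\pi(\rho)m_\rho\le n(Cn)^{r}\,r^{C_4k}\,m_\one .
\]
If $c<\min\{1/a,\delta/(3C_4)\}$, this is negligible relative to \eqref{eq:lower}. \qed

\proofof{Theorem~\ref{thm:gen}}
For $q\ge1$, let $O_q$ be the set of $p\in\mathcal S$ such that $\E_p\Pi(\rho=\one\mid\by)<1/q$ for some design in the sequence with $n\ge q$. For a fixed design this expectation is $L^1$-continuous in $p$, so $O_q$ is open. The set in the theorem is $\bigcap_qO_q$. By Baire's theorem it suffices to show that each $O_q$ is dense.

Finite normal mixtures are dense in $\mathcal S$: convolve with a narrow normal density, then approximate the integral by normalized Riemann sums. Fix such a mixture $f$. Put $k=\lceil\log^3n\rceil$, $s=k^{1+\tau}\log^2n$, $\xi=2s/n$, and
\[
p_n=(1-\xi)f+\frac\xi k\sum_{k\le j<2k}\varphi_{(10j,1)},\qquad h=(1-\xi)f+\xi\varphi_{(0,40k)} .
\]
Then $p_n\to f$ in $\mathcal S$, since $\xi k^i\to0$ for every $i$.

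We check the conditions of Proposition~\ref{prop:split} for $p_n$. Conditions (i) and (ii) hold as before, because $f$ has mass at most $e^{-ck^2}=o(\xi/k)$ beyond $10k-10$. We have $H(p_n)\le Ck^{1+\tau}\log n=o(s)$, so Lemma~\ref{lem:low} gives (iii). By \eqref{eq:cover}, (iv) holds with $\varepsilon=C\xi$. Also $H(h)=O(\log n)$. With $L=2$ and $M=\lceil s^2\rceil$, the left side of (v) is
\[
O(\log^2n+I^{-1}s^3\log n)=O(\log^2n)=o(k).
\]
Hence $\E_{p_n}\Pi(\rho=\one\mid\by)\to0$. So $p_n\in O_q$ for large $n$, and $f$ lies in the closure of $O_q$. \qed

\proofof{Proposition~\ref{prop:rep}}
In both proofs above, Proposition~\ref{prop:split} applies with $L=2$. The normalizing constant of the repulsive prior cancels in posterior odds, and $m_\one$ is unchanged. It is enough to show that repulsion lowers the bound in Step 5 by at most a factor $n^{-C}$.

Discard the two constant maps $\chi$. In each remaining term of that bound, each small restaurant has a rare table, whose dish satisfies $P_\theta(W)\ge3/4$. It also has a table with dish in a box of $h$, for which $P_\theta(W)\le1/2$ by (iv).

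Given $\Pt$ and the seatings and dishes of the small restaurants, their mixing measures are independent of each other and of the third. The weights of their tables are Dirichlet, with the table sizes as parameters and $\alpha$ for the remainder. The combined weight of the two tables above exceeds $n^{-2}$ with probability $1-O(1/n)$. The share of it taken by the first table is independent of the combined weight and of everything else. It has a Beta density with integer parameters, bounded by $n$.

Thus, outside an event of probability $O(1/n)$, $P_F(W)$ has a conditional density bounded by $4n^3$ in each small restaurant. With probability at least $1/2$, the three values of $P_F(W)$ then differ pairwise by at least $n^{-4}$. On that event all three distances are at least $n^{-4}/2$, and the repulsion factor is at least $n^{-C}$. \qed

\subsection{Results for a positive discount}\label{app:pos}

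\proofof{Theorem~\ref{thm:split}}
Permute the observations uniformly and independently within each block of $\rho_0$. This preserves the law of the data and the value of $m_{\rho_0}$. For a refinement $\rho$ of $\rho_0$, apply Lemma~\ref{lem:avg} and \eqref{eq:Lambda} in each block for fixed $\Pt$, and then integrate over $\Pt$. This gives
\[
\E[m_\rho/m_{\rho_0}]\le z^{|\rho|-|\rho_0|},\qquad z=Cn^{1+\alpha/d}.
\]
We have $\eta(q-1)!\le(\eta)_q\le\eta(q-1)!\,e^{\eta q}$. So by \eqref{eq:pieta}, cutting a block of size $q$ into $r\ge2$ parts of sizes $q_\ell$ multiplies the prior by at most
\[
e\,(I\eta)^{r-1}\prod_\ell(q_\ell-1)!\big/(q-1)! .
\]
Summed over all cuts into $r$ parts, $\prod_\ell(q_\ell-1)!$ counts the permutations of $q$ objects with $r$ cycles. Divided by $(q-1)!$, this is the coefficient of $t^{r-1}$ in $\prod_{i=1}^{q-1}(1+t/i)$, which is at most $\log^{r-1}(eI)$.

Put $x=eI\eta z\log(eI)$. If $Ix\le1/2$, the sum over strict refinements satisfies
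\[
\E\sum_\rho\frac{\pi_\eta(\rho)m_\rho}{\pi_\eta(\rho_0)m_{\rho_0}}\le(1-x)^{-|\rho_0|}-1\le2Ix .
\]
This sum dominates the posterior probability in the theorem. If $Ix>1/2$, the bound $2Ix$ on that probability is trivial. \qed

\proofof{Theorem~\ref{thm:rec}}
By Theorem~\ref{thm:split}, strict refinements of $\rho_0$ have expected posterior probability $O(n^{-1}\log n)$. It remains to exclude blocks that contain two different distributions, and we may assume $|\mathcal F|\ge2$.

Let $2\delta$ be the smallest Kolmogorov distance between members of $\mathcal F$. Let $\mathcal W_i$ be the event that the distribution $P_{F_A}$ of the block containing $i$ is at Kolmogorov distance at least $\delta$ from $P_i$. If no $\mathcal W_i$ occurs, then $\rho$ refines or equals $\rho_0$. It therefore suffices to prove $\E\,\Pi(\mathcal W_i\mid\by)=o(1/n)$ uniformly in $i$. Write $p$ for the density of $P_i$, and put $\epsilon=\delta^2/4$.

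\step{An approximation of $p$.}
Choose a constant $b$ with $P_i(|y|>n^b)=O(n^{-3})$. Let $\sigma_j=\exp(2^j)$ and $g_n=\sum_{j=0}^{j_n}2^{-j-1}\varphi_{(0,\sigma_j)}$, where $j_n$ is the first index with $\sigma_{j_n}\ge n^b$. If $\sigma_{j-1}<|y|\le\sigma_j$, then $\sigma_j\le y^2$ and $2^j\le2\log|y|$. It follows that
\[
g_n(y)\ge g(y):=c(1+|y|)^{-3}\qquad(|y|\le n^b).
\]
Fix $\xi>0$ with $-\log(1-\xi)<\epsilon$. Finite normal mixtures $f$ can be chosen to converge to $p$ almost everywhere. The functions $\log[p/\{(1-\xi)f+\xi g\}]$ are bounded above by $C+3\log(1+|y|)$, which has an exponential moment under $p$. By Fatou's lemma, for some fixed $f$ the function $h_0=(1-\xi)f+\xi g$ satisfies $\int p\log(p/h_0)<\epsilon$. Chernoff's bound then gives
\[
\Pr\Big\{\sum_j\log\frac p{h_0}(y_{ij})>\epsilon N_i\Big\}\le e^{-cN_i}.
\]
The mixture $h=(1-\xi)f+\xi g_n$ dominates $h_0$ on $[-n^b,n^b]$. Its cost satisfies $H(h)\le C\ell_n$, with $\ell_n=\log n\log\log n$. In the sub-Gaussian case the same argument works with $g_n=g=\varphi_{(0,1)}$ and $\ell_n=\log n$.

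\step{Leaving out one population.}
Let $\mathcal A_i$ be the event that $\max_j|y_{ij}|\le n^b$, that $\sum_j\log(p/h_0)(y_{ij})\le\epsilon N_i$, and that the empirical distribution of population $i$ is at Kolmogorov distance less than $\delta/2$ from $P_i$. We use the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}: the empirical distribution of $N$ independent draws is at Kolmogorov distance at least $t$ from their law with probability at most $2e^{-2Nt^2}$. Thus $\Pr(\mathcal A_i^c)\le C(n^{-2}+e^{-cN_i})$.

Consider the posterior given all populations other than $i$. Whatever their partition, population $i$ opens a new block with probability at least $\eta/(I\eta+I-1)\ge\eta/I$, independently of $(\kappa,\Pt)$. By Lemmas~\ref{lem:low} and~\ref{lem:kappa}, the predictive density of $(y_{i1},\dots,y_{iN_i})$ on $\mathcal A_i$ is at least
\[
\frac\eta{2I}\,e^{-CH(h)}\prod_jh(y_{ij})\ge e^{-C\ell_n-\epsilon N_i}\prod_jp(y_{ij}).
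\]
For parameters in $\mathcal W_i$, the model gives $\mathcal A_i$ probability at most $2e^{-N_i\delta^2/2}$. Apply Bayes' formula and integrate over population $i$, which is independent of the others. This yields
\[
\E\big[\mathbb I_{\mathcal A_i}\,\Pi(\mathcal W_i\mid\by)\big]\le2\exp(C\ell_n-N_i\delta^2/4).
\]
The constants can be chosen uniformly over the finite set $\mathcal F$. Hence $\E\,\Pi(\mathcal W_i\mid\by)=O(n^{-2})$ once $N_i$ is at least a large enough multiple of $\ell_n$. \qed

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Ascolani et~al.(2023)]{ALRZ}
Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. \emph{Biometrika} 110, 551--558.

\bibitem[Beraha et~al.(2021)]{BGQ}
Beraha, M., Guglielmi, A. and Quintana, F.~A. (2021). The semi-hierarchical Dirichlet process and its application to clustering homogeneous distributions. \emph{Bayesian Analysis} 16, 1187--1219. arXiv:2005.10287.

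\bibitem[Cai et~al.(2021)]{CCB}
Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{Proceedings of Machine Learning Research} 139, 1158--1169.

\bibitem[Camerlenghi et~al.(2019)]{Cam}
Camerlenghi, F., Dunson, D.~B., Lijoi, A., Pr\"unster, I. and Rodr\'iguez, A. (2019). Latent nested nonparametric priors. \emph{Bayesian Analysis} 14, 1303--1356.

\bibitem[Freedman(1965)]{Freedman}
Freedman, D.~A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Annals of Mathematical Statistics} 36, 454--456.

\bibitem[Ghosal and van~der Vaart(2017)]{GvdV}
Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Hairault et~al.(2022)]{HRR}
Hairault, A., Robert, C.~P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

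\bibitem[Holmes et~al.(2015)]{Holmes}
Holmes, C.~C., Caron, F., Griffin, J.~E. and Stephens, D.~A. (2015). Two-sample Bayesian nonparametric hypothesis testing. \emph{Bayesian Analysis} 10, 297--320.

\bibitem[Lijoi et~al.(2023)]{LPR}
Lijoi, A., Pr\"unster, I. and Rebaudo, G. (2023). Flexible clustering via hidden hierarchical Dirichlet priors. \emph{Scandinavian Journal of Statistics} 50, 213--234.

\bibitem[Lock and Dunson(2015)]{LD}
Lock, E.~F. and Dunson, D.~B. (2015). Shared kernel Bayesian screening. \emph{Biometrika} 102, 829--842.

\bibitem[Massart(1990)]{Massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

\bibitem[Miller and Harrison(2014)]{MH14}
Miller, J.~W. and Harrison, M.~T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{Journal of Machine Learning Research} 15, 3333--3370.

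\bibitem[Miller and Harrison(2018)]{MH18}
Miller, J.~W. and Harrison, M.~T. (2018). Mixture models with a prior on the number of components. \emph{Journal of the American Statistical Association} 113, 340--356.

\bibitem[Ohn and Lin(2023)]{OL}
Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli} 29, 1195--1218.

\bibitem[Pitman(2006)]{Pitman}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Springer.

\bibitem[Pitman and Yor(1997)]{PY}
Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Annals of Probability} 25, 855--900.

\bibitem[Rodr\'iguez et~al.(2008)]{RDG}
Rodr\'iguez, A., Dunson, D.~B. and Gelfand, A.~E. (2008). The nested Dirichlet process. \emph{Journal of the American Statistical Association} 103, 1131--1154.

\bibitem[Schwartz(1965)]{Schwartz}
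Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4, 10--26.

\bibitem[Teh et~al.(2006)]{Teh}
Teh, Y.~W., Jordan, M.~I., Beal, M.~J. and Blei, D.~M. (2006). Hierarchical Dirichlet processes. \emph{Journal of the American Statistical Association} 101, 1566--1581.

\end{thebibliography}
\end{document}
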